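# Fractional Exponents for Simplicial Approximation of Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

A compact smooth $d$-manifold can be approximated within distance $\epsilon$ by $O(\epsilon^{-d/2})$ flat pieces. Clarkson's analysis of random projections uses such an approximation in arbitrary codimension, with size governed by the total root curvature. We determine how far this bound can be lowered when the pieces are simplices, not necessarily forming a complex, and the error is Hausdorff distance. For the graph of a real-analytic map over a convex polytope, the optimal number of simplices is $\Theta(\epsilon^{-e})$, for a rational $e$ given by a formula in the Taylor coefficients. For hypersurfaces, $2e$ is an integer. In codimension two, $e$ takes every rational value modulo one, even for triangulations, and it is not determined by the linear equivalence class of the second fundamental form. For closed smooth manifolds and simplices of small diameter, we find the curvature integral that gives the optimal count up to a factor depending only on $d$. For $d\ge3$ it can be arbitrarily smaller than the total root curvature.

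## 1 Introduction

One measure of the complexity of a curved object is the number of flat pieces needed to describe it to a given accuracy. For hypersurfaces this number is well understood. The best pieces are long in directions of low curvature and short in directions of high curvature, and error $\epsilon$ needs about $\mu_{\rm II}(\mathcal M)\epsilon^{-d/2}$ of them. Here $\mu_{\rm II}(\mathcal M)$, the *total root curvature*, is the integral of the square root of the absolute Gaussian curvature. See Gruber [Gru93] for convex hypersurfaces, and Clarkson [Cla06] for general ones, under some restrictions.

In his work on random projections, Clarkson [Cla08] needed such a bound for a $d$-manifold $\mathcal M\subset\mathbb R^m$ of any codimension. Let $H_1,\dots,H_{m-d}$ be the components of the second fundamental form in an orthonormal normal basis, and let $|H_i|:=(H_i^2)^{1/2}$. He put
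$$q_{\rm II}(v):=\Big(\sum_i (v^T|H_i|v)^2\Big)^{1/2},$$
and took $\mu_{\rm II}$ to be the volume measure of the resulting metric. Its density is a constant times $1/\mathrm{vol}\{q_{\rm II}\le1\}$. The tangent flats at the points of a net in this metric approximate $\mathcal M$ within $\epsilon$, and there are about $\mu_{\rm II}(\mathcal M)\epsilon^{-d/2}$ of them. Pairs of these flats then cover the long chords of $\mathcal M$ [Cla08, Lemmas 2.2, 4.1, 4.2].

The resulting projection bound has since been refined [EW15, Dir16], and lower bounds for it are known [IST21]. This paper concerns the approximation bound underneath it. Is $\mu_{\rm II}$ still the right measure in higher codimension, and is $d/2$ the right exponent when $\mu_{\rm II}>0$? We show that both answers are no, and find the replacements.

De Laat [dL11] gave upper bounds for triangulations in higher codimension, and Vegter and Wintraecken [VW19] showed that the optimal constant there is not intrinsic. For the interpolation of functions, Chen, Sun and Xu [CSX07] and Mirebeau [Mir10] expressed the leading term of the error as the integral of a pointwise "shape function." All of these results concern the coefficient of the standard power of $\epsilon$. They do not determine the rate when that coefficient vanishes.

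Let $N(\mathcal M,\epsilon)$ be the least number of simplices, of dimension at most $d$, whose union is within Hausdorff distance $\epsilon$ of $\mathcal M$. A *patch* is the graph of a map $F:P\to\mathbb R^{m-d}$, where $P\subset\mathbb R^d$ is a full-dimensional convex polytope and $F$ is real-analytic on a neighborhood of $P$. A *mesh* for a patch is the graph of the piecewise linear interpolant of $F$ on a triangulation of $P$.

Fix a point $x$, a basis $z=(z_1,\dots,z_d)$ of $\mathbb R^d$, and *weights* $w\in[0,\infty)^d$. For a tuple $J=(j_1,\dots,j_k)$ of indices, with $k\ge2$ and repetitions allowed, put
$$T_J:=D^kF(x)(z_{j_1},\dots,z_{j_k}),\qquad w(J):=w_{j_1}+\dots+w_{j_k}.$$
Call $(z,w)$ *admissible at $x$* if $T_J=0$ whenever $w(J)<1$. This says that $F$ is affine up to $O(\epsilon)$ on the box at $x$ with edges $\epsilon^{w_i}z_i$. With $|w|:=\sum_iw_i$, define
$$e(x):=\min\{|w| : (z,w)\text{ is admissible at }x\},\qquad e(\mathcal M):=\max_{x\in P}e(x).$$

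**Theorem 1.1.** *For every patch $\mathcal M$, the number $e(\mathcal M)$ is rational, and*
$$N(\mathcal M,\epsilon)=\Theta(\epsilon^{-e(\mathcal M)})$$
*as $\epsilon\to0$, with constants depending on $\mathcal M$. The upper bound is attained by simplices lying in tangent flats. The lower bound holds for arbitrary compact convex sets in place of simplices.*

There is no logarithmic factor, no nondegeneracy assumption, and no restriction on the shapes of the pieces.

Curvature confines the exponent to an interval. For a symmetric bilinear map $B$ on $\mathbb R^d$, with values in a Euclidean space, let
$$r(B):=\min\{2d-\dim U-\dim W : B(U,W)=0\},$$
where $U$ and $W$ range over subspaces. This is the *noncommutative rank* of the tuple of components of $B$ [FR04]. For scalar $B$ it is the usual rank.

**Theorem 1.2.** *Let $\mathcal M$ be a patch, and let $r$ be the maximum noncommutative rank of its second fundamental form. Then*
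$$\frac r2\le e(\mathcal M)\le\frac{2d+r}6 .$$
*In codimension one, $e(\mathcal M)=r/2$.*

So the exponent is $d/2$ exactly when $r=d$. The graph of $(t,u)\mapsto tu$, for $t\in\mathbb R$ and $u\in\mathbb R^{d-1}$, has $r=2$ and exponent $1$, although $\mu_{\rm II}>0$. One might now guess that the exponent is always $r/2$. The guess fails already for the *pure quadrics* of [Cla08, §4.3.1], the manifolds parameterized by quadratic polynomials.

**Theorem 1.3.** *There are patches of pure quadrics of codimension two with the following exponents.*

*(a) For each $q\ge3$ there are two patches with $d=3q$ and $r=2q$, whose exponents are $q$ and $4q/3$. Their second fundamental forms, at all points of both, are equivalent under linear changes of tangent and normal coordinates.*

*(b) For all positive integers $\alpha,\beta$ there is a patch with $d=9\alpha\beta$ and exponent $\alpha(4\beta-1)+\alpha/\beta$.*

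*For each of these patches, the smallest mesh with Hausdorff error $\epsilon$ also has $\Theta(\epsilon^{-e(\mathcal M)})$ simplices.*

Part (a) attains both ends of Theorem 1.2, and part (b) gives every rational number modulo one. For a concrete case, take $p_j\in\mathbb R^2$ and $b_j\in\mathbb R$, with $j\in\mathbb Z/4$. The graph over a cube of
$$F=\sum_j\big(b_j+\det(p_j,p_{j+1})\big)\,p_j$$
is a 12-manifold in $\mathbb R^{14}$ whose optimal meshes have $\Theta(\epsilon^{-16/3})$ simplices.

A closed manifold has $r=d$ at a point farthest from the origin, so for closed manifolds the question is the coefficient of $\epsilon^{-d/2}$. Write $\mathrm{II}_a$ for the second fundamental form at $a$ and $\operatorname{per}$ for the permanent, and put
$$\kappa(B):=\min_{z\text{ orthonormal}}\sqrt{\operatorname{per}\big[\|B(z_i,z_j)\|\big]_{i,j}},\qquad \nu(\mathcal M):=\int_{\mathcal M}\kappa(\mathrm{II}_a)\,da .$$
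In codimension one, $\nu$ is the total root curvature.

**Theorem 1.4.** *Let $\mathcal M\subset\mathbb R^m$ be a smooth compact $d$-manifold without boundary.*

*(a) $\limsup_{\epsilon\to0}\epsilon^{d/2}N(\mathcal M,\epsilon)\le C_d\,\nu(\mathcal M)$, using simplices in tangent flats.*

*(b) There is $h=h(\mathcal M)>0$ such that for $\epsilon\le h$, any approximation within Hausdorff distance $\epsilon$ by simplices of diameter at most $h$ has at least $c_d\,\nu(\mathcal M)\epsilon^{-d/2}$ simplices.*

*(c) $\nu(\mathcal M)\le C_d\,\mu_{\rm II}(\mathcal M)$. For each $d\ge3$ there are embedded $d$-spheres in $\mathbb R^{2d-1}$ with $\nu/\mu_{\rm II}$ arbitrarily small, whatever normal bases are used to define $\mu_{\rm II}$.*

Our upper bounds give covers by tangent flats, so they can be used in [Cla08, Lemma 4.1] to get smaller covers of the long chords. The cover size enters the projection dimension only through its logarithm, and we claim no new order for that dimension. Our lower bounds need the pieces to stay near $\mathcal M$. Whole flats can do better: any hypersurface patch lies within $\epsilon$ of $O(1/\epsilon)$ parallel hyperplanes.

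The main work is the upper bound of Theorem 1.1. Every point has a large flat box, but thin boxes that turn quickly need not give a small cover. We show that a suitably chosen optimal box turns slowly (§4.1), and then count boxes by a volume computation in the affine group (§4.2).

Several ideas come from invariant theory. The quantity $e(x)$ is a version, for Taylor series, of Derksen's $G$-stable rank of tensors [Der22]. The choice of box follows Kempf's optimal destabilizing flags [Kem78], and the passage to leading terms in Lemma 4.1 follows Ramanan and Ramanathan [RR84]. Parts (a) and (b) of Theorem 1.4 use the shape-function method of [CSX07, Mir10]. The density $\kappa$ is a relative of Gurvits's operator capacity [Gur04] and of Gressman's affine measure [Gre19].

### 1.1 Conventions

Norms are Euclidean, and $0<\epsilon<1$. Positive constants $c,C$ may depend on the manifold but not on $\epsilon$, while $c_d,C_d$ depend only on $d$. A basis is identified with the matrix having it as columns, and $D_\epsilon:=\mathrm{diag}(\epsilon^{w_i})$. The second fundamental form of a graph is obtained from $D^2F$ by linear isomorphisms of the domain and range. Their norms, and those of their inverses, are bounded in terms of $\|DF\|$.

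## 2 Weights and Flat Boxes

Until Section 6, $\mathcal M$ is a patch. We first show that only finitely many derivatives matter. Write $f_k(x,v):=D^kF(x)(v,\dots,v)$.

**Lemma 2.1.** *There is $n\ge2$ such that for each $p>n$, all $x\in P$ and all $v$,*
$$\|f_p(x,v)\|\le C_p\sum_{k=2}^n\|v\|^{p-k}\|f_k(x,v)\|.$$

*Proof.* The ring of analytic germs at a point $(x_0,v_0)$ is Noetherian. So for some $n$, on a neighborhood of that point, the components of $f_{n+1}$ are linear combinations of those of $f_2,\dots,f_n$, with analytic coefficients. The operator $v\cdot\nabla_x$ takes $f_k$ to $f_{k+1}$. Applying it repeatedly gives such combinations for every $f_p$ with $p>n$, on the same neighborhood. Compactness gives the bound for unit $v$, and homogeneity gives it for all $v$. □

Call an admissible pair *optimal* if it minimizes $|w|$ and, subject to that, minimizes $\sum_iw_i^2$.

**Lemma 2.2.** *(a) At $x\in P$, admissibility need only be checked on tuples of length at most $n$.*

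*(b) Every $x\in P$ has an optimal pair with $z$ orthonormal. The weights of all optimal pairs, over all $x\in P$, lie in a finite set of rational vectors.*

*(c) If $(z,w)$ is admissible at $x\in P$, $v\in zD_\epsilon[-1,1]^d$, and $x+v\in P$, then*
$$\|F(x+v)-F(x)-DF(x)v\|\le C\epsilon,$$
*where $C$ depends only on the patch and on a bound for $\|z\|$.*

*Proof.* Suppose the condition holds for tuples of length at most $n$, and let $v=zD_\epsilon t$ with $t\in[-1,1]^d$. Then $f_k(x,v)=O(\epsilon)$ uniformly in $t$ for $2\le k\le n$. By Lemma 2.1 the same holds for each $k>n$. The coefficients of this polynomial in $t$ are positive multiples of $\epsilon^{w(J)}T_J$. Letting $\epsilon\to0$ proves (a).

For (c), put $g(s):=F(x+sv)$. The derivatives $g''(0),\dots,g^{(n)}(0)$ are $O(\epsilon)$, and $\|g^{(n+1)}\|\le C\sum_{k=2}^n\|g^{(k)}\|$ on $[0,1]$. Gronwall's inequality gives $g''=O(\epsilon)$ there, as needed.

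By (a), the admissible weights for given $x$ and $z$ form one of finitely many rational polyhedra in $[0,\infty)^d$, each containing $(\frac12,\dots,\frac12)$. On such a polyhedron, $|w|$ is minimized on a rational polytope, whose point nearest the origin is rational. This gives existence, finiteness and rationality. Finally, admissibility is preserved by scaling $z_j$, and by adding to $z_j$ a multiple of another basis vector $z_i$ with $w_i\le w_j$. So we may apply Gram–Schmidt in order of increasing weight. □

The next lemma passes from convex pieces to ellipsoids.

**Lemma 2.3.** *Let $Q\subset\mathbb R^d$ and $\sigma\subset\mathbb R^d\times\mathbb R^{m-d}$ be compact and convex. Let $F$ be any map on $Q$ with $\|y-F(x)\|\le\eta$ whenever $(x,y)\in\sigma$ and $x\in Q$. Let $K$ be the intersection of $Q$ with the projection of $\sigma$. If $\mathrm{vol}\,K>0$, then $K$ contains an ellipsoid of volume at least $c_d\,\mathrm{vol}\,K$ on which $F$ is within $\eta$ of an affine map.*

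*Proof.* A largest simplex in $K$ has volume at least $c_d\,\mathrm{vol}\,K$. Lift its vertices to $\sigma$. The lifted simplex lies in $\sigma$ and is the graph of an affine map, which is therefore within $\eta$ of $F$ on the simplex. Take the largest ellipsoid in the simplex. □

## 3 The Lower Bound

**Lemma 3.1.** *Let $x_0\in P$. Then $e(x)\ge e(x_0)$ for all $x\in P$ near $x_0$. Moreover, there is a ball $Q\subset P$ such that any ellipsoid $E\subset Q$ on which $F$ is within $\eta$ of an affine map has volume $O(\eta^{e(x_0)})$ as $\eta\to0$.*

*Proof.* For an orthonormal basis $z^0$, consider the tuples of length at most $n$ with $T_J\ne0$ at $(x_0,z^0)$. Their values $\|T_J\|$ stay bounded below for $(x,z)$ near $(x_0,z^0)$. By compactness of the orthogonal group and Lemma 2.2(a), there is $c>0$ such that the following holds for all $x$ near $x_0$ and all orthonormal $z$:

(1) If $w\ge0$ has $w(J)\ge1$ for every tuple $J$ of length at most $n$ with $\|T_J\|\ge c$, then $|w|\ge e(x_0)$.

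This gives the first claim. Let $Q\subset P$ be a ball of small radius $h<1$ on which (1) holds. Let $E\subset Q$ have center $x$, orthonormal axes $z_i$, and semiaxis lengths $\ell_i\le h$.

For $v\in E-x$, let $g(s)$ be the difference between $F$ and the affine map at $x+sv$, and put $m_k:=\max_{[-1,1]}\|g^{(k)}\|$. The standard interpolation inequality for derivatives, followed by Lemma 2.1, gives
$$\sum_{k=2}^nm_k\le C(m_0+m_{n+1})\le C\eta+C'h\sum_{k=2}^nm_k .$$
For $h\le1/(2C')$ we conclude that $f_k(x,v)=O(\eta)$ on $E-x$, for $2\le k\le n$. Comparing coefficients,
$$\ell_{j_1}\cdots\ell_{j_k}\|T_J\|\le C''\eta$$
for all tuples of length at most $n$. Put $\eta':=C''\eta/c$, which we may assume is less than one, and define $w_i\ge0$ by $\ell_i=(\eta')^{w_i}$. Then $w$ satisfies the hypothesis of (1), so $\prod_i\ell_i\le(\eta')^{e(x_0)}$. □

## 4 The Upper Bound

### 4.1 Optimal Bases Turn Slowly

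For a $C^1$ field of bases $z(x)$, define the coefficients $\Gamma_{ij}^l$ by
$$\partial_{z_i}z_j=\sum_l\Gamma_{ij}^lz_l .$$
When $x$ moves along the edge $\epsilon^{w_i}z_i$ of its box, the edge $\epsilon^{w_j}z_j$ changes by about $\epsilon^{w_i+w_j}\Gamma_{ij}^l$ in direction $z_l$. The next lemma says that this is at most proportional to the width $\epsilon^{w_l}$ in that direction.

**Lemma 4.1.** *Let $w$ be fixed, and let $z(x)$ be a $C^1$ field of bases on an open set, with $(z(x),w)$ optimal at every $x$. Then $\Gamma_{ij}^l=0$ whenever $w_l>w_i+w_j$.*

*Proof.* Fix $x$, and suppose that
$$\gamma:=\max\{w_l-w_i-w_j:\Gamma_{ij}^l(x)\ne0\}$$
is positive. Fix an index $i$ occurring in a maximizing triple, put $\delta:=w_i+\gamma>0$, and define a linear map $A$ by
$$Az_j:=\sum_{l:\,w_l=w_j+\delta}\Gamma_{ij}^l(x)\,z_l .$$
Then $A\neq0$. It raises weights by $\delta$, so it is nilpotent. We show that $A$ is a symmetry of the leading terms of $F$, and then use it to improve $w$.

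*The symmetry.* For each $k\ge2$, let $T^\circ$ be the $k$-linear map whose value on $(z_{j_1},\dots,z_{j_k})$ is $T_J$ if $w(J)=1$, and zero otherwise. We claim that for every $J$,
$$\sum_{s=1}^kT^\circ(z_{j_1},\dots,Az_{j_s},\dots,z_{j_k})=0.\tag{2}$$
Every term is zero unless $w(J)=1-\delta$. In that case $T_J$ vanishes on the whole open set. Differentiating it along $z_i$ gives
$$T_{(i,J)}+\sum_s\sum_l\Gamma_{ij_s}^l\,T_{J[s\to l]}=0,$$
where $J[s\to l]$ has $l$ in position $s$. The tuple $(i,J)$ has weight $1-\gamma<1$, so the first term is zero. In the sum, a nonzero $\Gamma_{ij_s}^l$ requires $w_l\le w_{j_s}+\delta$, and a nonzero $T_{J[s\to l]}$ requires $w_l\ge w_{j_s}+\delta$. What remains is (2). Hence $T^\circ$ is invariant under $\exp(sA)$ for all real $s$.

*A second flag.* Let $V_t:=\mathrm{span}\{z_j:w_j\le t\}$. This flag satisfies
$$T^\circ(V_{t_1},\dots,V_{t_k})=0\quad\text{whenever }t_1+\dots+t_k<1.\tag{3}$$
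By invariance, so does the flag $\exp(sA)V_t$, and so does
$$V_t':=\lim_{s\to\infty}\exp(sA)V_t .$$
The limit exists in the Grassmannian, because the Plücker coordinates are polynomials in $s$. Being the limit of an orbit, each $V_t'$ is fixed by all $\exp(sA)$, and so is $A$-invariant. Some $V_t$ is not $A$-invariant, since $A$ is nonzero and raises weights. So the two flags are different.

Let $\Lambda_uz_j:=\exp(uw_j)z_j$. This map fixes each $V_t$, and $\Lambda_uA\Lambda_u^{-1}=\exp(u\delta)A$. It therefore fixes each $V_t'$. Thus $V_t'$ is the direct sum of its intersections with the spaces $E_\lambda:=\mathrm{span}\{z_j:w_j=\lambda\}$. In each $E_\lambda$, choose a basis adapted to these intersections. We obtain a basis $z'$ with $z_j'\in E_{w_j}$, and weights $w'$ with $V_t'=\mathrm{span}\{z_j':w_j'\le t\}$. The vector $w'$ is a permutation of $w$, because $\dim V_t'=\dim V_t$. Also $w'\ne w$, because the flags differ.

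*The improvement.* Compute the values $T_J$ in the basis $z'$. Since $z'_j\in E_{w_j}$, a nonzero $T_J$ still has $w(J)\ge1$. If $w(J)=1$, then $T_J$ is a value of $T^\circ$, and (3) for the second flag gives $w'(J)\ge1$. Otherwise $w(J)\ge1+\eta$ for a fixed $\eta>0$, since only finitely many sums of weights are less than 2.

It follows that $(1-t)w+tw'$ is admissible with the basis $z'$, for small $t>0$. It has the same sum as $w$. By strict convexity it has a smaller sum of squares, which contradicts optimality. □

### 4.2 Counting Boxes

Optimal bases can be chosen smoothly away from a singular set, but the coefficients $\Gamma$ may be unbounded near that set. To deal with this, we regard each box as a point of the affine group.

"Definable" will refer to the o-minimal structure $\mathbb R_{\rm an}$, in which $F$ and its derivatives on $P$ are definable. We use the following standard facts [DM96].

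- A definable family of nonempty sets has a definable selection. A definable map is $C^1$ on each cell of some finite cell decomposition of its domain.
- A closed definable set has a finite definable $C^1$ Whitney stratification, compatible with any given definable subset. In particular, if points of one stratum converge to a point $y$ of another, and their tangent spaces converge, then the limit contains the tangent space at $y$.
- If $S$ is definable of dimension at most $s$, then its frontier $\overline S\setminus S$ has dimension less than $s$. So does the set of points at which $S$ is not locally an $s$-dimensional $C^1$ manifold.
- The finite members of a definable family have bounded size. By the Cauchy–Crofton formula, a definable family of $s$-manifolds in a fixed bounded set therefore has bounded $s$-volume.

The induction on dimension below is in the spirit of the entropy estimates of Yomdin and Comte [YC04].

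**Lemma 4.2.** *Let $\Omega\subset P$ be open and definable. Let $z(x)$ be a definable $C^1$ field of orthonormal bases on $\Omega$, with $(z(x),w)$ optimal at every $x$, for a fixed $w$. Let $Y$ be the closure of $Y_0:=\{(x,z(x)):x\in\Omega\}$. Then $\overline\Omega$ is covered by $O(\epsilon^{-|w|})$ boxes $x+zD_\epsilon[-1,1]^d$ with $(x,z)\in Y$.*

*Proof.* Let $G$ be the group of invertible affine maps $t\mapsto x+Xt$, with the left-invariant Riemannian metric
$$\|X^{-1}dx\|^2+\|X^{-1}dX\|_F^2 .$$
Embed the compact set $Y$ in $G$ by $\iota_\epsilon(x,z):=(x,zD_\epsilon)$. Fix $\rho=\rho(d)>0$ small enough that every $(x',X')$ within distance $(d+1)\rho$ of $(x,X)$ has $x'\in x+X[-1,1]^d$. It suffices to cover $\iota_\epsilon(Y)$ by $O(\epsilon^{-|w|})$ balls of radius $(d+1)\rho$ centered in $\iota_\epsilon(Y)$.

*A volume bound.* On the space of pairs $(x,z)$ with $z$ orthonormal, consider the 1-forms
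$$\theta_l:=z_l\cdot dx,\qquad\omega_{lj}:=z_l\cdot dz_j .$$
Give $\theta_l$ the weight $w_l$, and $\omega_{lj}$ the weight $w_l-w_j$. The metric pulled back by $\iota_\epsilon$ is the sum of the squares of these forms, each form being first multiplied by $\epsilon^{-\text{weight}}$.

On $Y_0$ we have $\omega_{lj}=\sum_i\Gamma_{ij}^l\theta_i$. By Lemma 4.1, every form of weight at least $t$ is there a combination of the $\theta_i$ with $w_i\ge t$. So if some of the forms are linearly independent on a tangent space of $Y_0$, at most $\#\{i:w_i\ge t\}$ of them have weight at least $t$. Integrating over $t>0$ shows that their total weight is at most $|w|$.

Thus every wedge product of total weight greater than $|w|$ vanishes on the tangent spaces of $Y_0$. It also vanishes on their limits, and on subspaces of those limits. Fix a Whitney stratification of $Y$ compatible with $Y_0$. The $d$-dimensional strata in $Y_0$ are dense in $Y$, so these wedge products vanish on every stratum. By the Cauchy–Binet formula, every $s$-dimensional $C^1$ manifold $S$ contained in a stratum satisfies
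$$\mathrm{vol}_s(\iota_\epsilon S)\le C\epsilon^{-|w|}\,\mathrm{vol}_s(S),\tag{4}$$
where the volume on the right is Euclidean.

*From volume to covering.* We prove the following by induction on $s$. If $(Z_\epsilon)$ is a definable family of subsets of $Y$ of dimension at most $s$, then $\iota_\epsilon(Z_\epsilon)$ is covered by $O(\epsilon^{-|w|})$ balls of radius $(s+1)\rho$ centered in $\iota_\epsilon(Y)$. For $s=0$ the sets have bounded size, and the claim is immediate.

Let $s\ge1$. We may assume that the sets lie in a single stratum. Let $R_\epsilon$ be the set where $Z_\epsilon$ is locally an $s$-dimensional $C^1$ manifold. Left translation to the identity sends each tangent space of $\iota_\epsilon(R_\epsilon)$ to an $s$-plane in the Lie algebra. Cover the Grassmannian of these planes by a fixed finite collection of open semialgebraic sets of angular diameter at most $1/10$. Their preimages cover $R_\epsilon$ by relatively open *pieces*. These form definable families, because $w$ is rational.

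The union of $Z_\epsilon\setminus R_\epsilon$ with the frontiers of the pieces is a definable family of subsets of $Y$ of dimension less than $s$. Cover its image by induction, and enlarge the radii by $\rho$.

Consider a point of the image $S$ of a piece that is still uncovered. It is farther than $\rho$ from the frontier of $S$, so $S$ is relatively closed in the $\rho$-ball around it. Translate the point to the identity. If $\rho$ is small enough, then in the linear coordinates $(x,X)$ all tangent spaces of $S$ in this ball are within angle $1/5$ of one $s$-plane. Projection of $S$ to that plane is a local diffeomorphism with bounded inverse derivative. Since $S$ is relatively closed, every radial segment of length $\rho/10$ in the plane lifts to a path in $S$ of length less than $\rho/3$. So $S$ has $s$-volume at least $c_d$ within distance $\rho/3$ of the point.

By (4) and the uniform bound on Euclidean volumes, a maximal $\rho$-separated set of uncovered points of $S$ has $O(\epsilon^{-|w|})$ members. Balls of radius $\rho$ around them complete the induction. Taking $Z_\epsilon=Y$ and $s=d$ proves the lemma. □

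### 4.3 The Main Result

*Proof of Theorem 1.1.* By Lemma 2.2(b), $e(x)$ takes finitely many values, all rational.

For the lower bound, choose $x_0$ maximizing $e(x)$, and let $Q$ be the ball of Lemma 3.1. Suppose that the union of $N$ compact convex sets is within Hausdorff distance $\epsilon$ of $\mathcal M$. Their closed $\epsilon$-neighborhoods are convex, cover $\mathcal M$, and lie within $2\epsilon$ of it. Since $F$ is Lipschitz on $P$, each neighborhood satisfies the hypothesis of Lemma 2.3 with $\eta=C\epsilon$. The projection of one of them meets $Q$ in volume at least $\mathrm{vol}(Q)/N$. Lemmas 2.3 and 3.1 give $1/N=O(\epsilon^{e(\mathcal M)})$.

For the upper bound, Lemma 2.2(a,b) shows that the optimal pairs with orthonormal basis form a definable family of nonempty sets, indexed by $x\in P$. Choose a definable selection. There are finitely many open cells, with closures covering $P$, on each of which $w$ is constant and $z$ is $C^1$. Lemma 4.2 then covers $P$ by $O(\epsilon^{-e(\mathcal M)})$ boxes.

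Admissibility with fixed $w$ is a closed condition on $(x,z)$, so Lemma 2.2(c) applies to every one of these boxes. Intersect each box with $P$, split the result into $O(1)$ simplices, and lift them to the tangent flat at the center of the box. The union is within Hausdorff distance $C\epsilon$ of $\mathcal M$. Replacing $\epsilon$ by $\epsilon/C$ completes the proof. □

### 4.4 The Exponent and the Rank

*Proof of Theorem 1.2.* Put $B:=D^2F(x)$, and let $(z,w)$ be admissible at $x$. For $0<t<1$, the map $B$ vanishes on $\mathrm{span}\{z_i:w_i<t\}\times\mathrm{span}\{z_j:w_j\le1-t\}$. So
$$r(B)\le\#\{i:w_i\ge t\}+\#\{j:w_j>1-t\}.$$
Integrating over $t$ gives $r(B)\le2|w|$.

Next let $U,W$ attain $r(B)$. By the symmetry of $B$ we may replace them by $U\cap W$ and $U+W$, so assume $U\subset W$. Take a basis adapted to this flag. Give weight $1/3$ to the vectors in $U$, weight $1/2$ to the other vectors in $W$, and weight $2/3$ to the rest. Every tuple of length at least three has weight at least one, and every pair of weight less than one lies in $U\times W$ or $W\times U$. The weights are therefore admissible, and
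$$|w|=\frac{2d}3-\frac{\dim U+\dim W}6=\frac{2d+r(B)}6 .$$

In codimension one, the Hessian has rank $r$ on an open dense set. On that set, $\nabla F$ is locally constant along the flat $x+\ker D^2F(x)$ [HN59]. Hence weight $0$ on a basis of the kernel, and weight $1/2$ on $r$ further vectors, is admissible. By Lemma 3.1 the maximum of $e(x)$ is attained on a relatively open subset of $P$, and so at a point of this dense set. Thus $e(\mathcal M)\le r/2$. □

## 5 Quadrics of Codimension Two

### 5.1 A Homogeneous Family

Let $\Phi:\mathbb R^q\times\mathbb R^q\to\mathbb R^q$ be bilinear and alternating. Define $F_\Phi:\mathbb R^{3q}\to\mathbb R^2$ by
$$F_\Phi(a_1,a_2,b)_i:=a_i\cdot\big(b+\Phi(a_1,a_2)\big),\qquad i=1,2.$$
Its graph is a pure quadric, being the image of
$$(a_1,a_2,c)\mapsto\big(a_1,\ a_2,\ c-\Phi(a_1,a_2),\ a_1\cdot c,\ a_2\cdot c\big).$$
Usually a cubic term changes the type of the Hessian away from the origin. This one does not.

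**Lemma 5.1.** *There are invertible linear maps $L_x$, depending smoothly on $x$, such that $F_\Phi(x+v)-F_\Phi(L_xv)$ is an affine function of $v$.*

*Proof.* Let $x=(\bar a_1,\bar a_2,\bar b)$ and $v=(a_1,a_2,b)$. Up to affine terms, $F_\Phi(x+v)_i$ equals
$$a_i\cdot\big(b+\Phi(\bar a_1,a_2)+\Phi(a_1,\bar a_2)+\Phi(a_1,a_2)\big)+\bar a_i\cdot\Phi(a_1,a_2).$$
The last term is $a_1\cdot S_ia_2$ for a skew-symmetric matrix $S_i$, linear in $\bar a_i$. By skew-symmetry,
$$a_1\cdot S_ia_2=a_i\cdot(S_1a_2-S_2a_1)\qquad\text{for both }i=1,2 .$$
So we may take
$$L_xv:=\big(a_1,\ a_2,\ b+\Phi(\bar a_1,a_2)+\Phi(a_1,\bar a_2)+S_1a_2-S_2a_1\big).\qquad\square$$

Thus the Hessian at every point is linearly equivalent to that of $(a_1\cdot b,\ a_2\cdot b)$, whatever $\Phi$ is. Its noncommutative rank is $2q$: it vanishes on $U\times U$ for $U=\{b=0\}$, and its first component already has rank $2q$.

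Also, if $(z,w)$ is optimal at the origin, then $(L_x^{-1}z,w)$ is optimal at $x$. So every patch of $F_\Phi$ has exponent $e(0)$, and has a smooth field of optimal bases on all of $\mathbb R^d$. This allows the boxes to be assembled into a mesh.

**Lemma 5.2.** *Suppose that a patch has a $C^1$ field of optimal pairs $(z(x),w)$, with $w$ fixed, on a neighborhood of $P$. Then it has meshes of error $\epsilon$ with $O(\epsilon^{-|w|})$ simplices.*

The proof is in Appendix A.

### 5.2 Computing the Exponent

A lower bound on $e(0)$ must account for all bases. The following moment-map certificate, of a kind standard in invariant theory (compare [Der22]), does so. Let $M_k$ be the symmetric matrix defined by
$$v^TM_kv:=\|D^kF(0)(v,\cdot,\dots,\cdot)\|_F^2 .$$

**Lemma 5.3.** *If $\lambda_2,\lambda_3\ge0$ and $\lambda_2M_2+\lambda_3M_3\preceq I$, then*
$$e(0)\ge\tfrac12\operatorname{tr}(\lambda_2M_2)+\tfrac13\operatorname{tr}(\lambda_3M_3).$$

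*Proof.* Let $(z,w)$ be optimal with $z$ orthonormal. Summing over tuples of length $k$, and using the symmetry of $D^kF$,
$$\sum_iw_i\,z_i^TM_kz_i=\frac1k\sum_Jw(J)\|T_J\|^2\ge\frac1k\sum_J\|T_J\|^2=\frac1k\operatorname{tr}M_k .$$
Multiply by $\lambda_k$ and add. The resulting left side is at most $|w|$. □

*Proof of Theorem 1.3.* Let $p_j\in\mathbb R^2$ consist of the $j$th coordinates of $a_1$ and $a_2$. Then $F_\Phi=\sum_j(b_j+\Phi_j)p_j$, where each $\Phi_j$ is an arbitrary linear combination of the determinants $\det(p_k,p_l)$.

The quadratic part $\sum_jb_jp_j$ gives a diagonal $M_2$, with entries $1$ on the $p$-coordinates and $2$ on the $b$-coordinates. Take $\lambda_2=1/2$. This contributes $q$ in Lemma 5.3. The matrix $M_3$ is supported on the $p$-coordinates, so
$$e(0)\ge q+\tfrac13\operatorname{tr}(\lambda_3M_3)\quad\text{whenever }0\preceq\lambda_3M_3\preceq\tfrac12I .\tag{5}$$

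For upper bounds, give both coordinates of $p_j$ a weight $s_j\in[0,1]$, and give $b_j$ the weight $1-s_j$. This shows that
$$e(0)\le q+\sum_js_j\tag{6}$$
whenever $s_j+s_k+s_l\ge1$ for every term $\det(p_k,p_l)p_j$ that occurs.

*Part (a).* For $\Phi=0$, (5) and (6) give exponent $q$.

Now take $\Phi_j=\det(p_j,p_{j+1})$, with $j\in\mathbb Z/q$ and $q\ge3$. Differentiate the cubic part in a direction belonging to $p_j$. The resulting monomials are bilinear in $(p_j,p_{j+1})$ or quadratic in $p_{j-1}$. These sets of monomials are disjoint for different $j$, so $M_3$ is block diagonal, with one $2\times2$ block for each $j$.

The cubic part commutes with rotating all the $p_j$ together, so each block is scalar. By cyclic symmetry the blocks are equal. We can therefore make $\lambda_3M_3=\frac12I$ on the $p$-coordinates, and (5) gives $e(0)\ge4q/3$. Taking every $s_j=1/3$ in (6) gives equality.

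*Part (b).* Consider a 3-uniform hypergraph on $q$ vertices, in which any two edges share at most one vertex. Let $y$ be a fractional matching: $y_E\ge0$ for each edge $E$, and $\sum_{E\ni j}y_E\le1$ for each vertex $j$. Order each edge arbitrarily as $(j,k,l)$, and take the cubic part
$$\sum_{E=(j,k,l)}\sqrt{y_E}\,\det(p_k,p_l)\,p_j .$$

Differentiating the term of $E$ at one of its vertices leaves a bilinear map in the other two. That pair of vertices determines both the edge and the vertex, so there are no cross terms in $M_3$. For a unit direction at any of the three vertices, the squared coefficients of the bilinear map sum to $2y_E$, and each is counted twice in the symmetric tensor. Hence $M_3$ is block diagonal, with block $4\sum_{E\ni j}y_E\,I$ at $j$. With $\lambda_3=1/8$, (5) gives
$$e(0)\ge q+\sum_Ey_E .\tag{7}$$
For an optimal $y$, the bounds (6) and (7) agree, by linear programming duality. The exponent is then $q$ plus the fractional covering number of the hypergraph.

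Chung, Füredi, Garey and Graham [CFGG88] showed that fractional covering numbers of hypergraphs of rank three take every rational value modulo one. We need the extra intersection property, so we give an explicit family. Take the $3\beta$ vertices
$$o,\qquad v_0,\dots,v_{\beta-1},\qquad u_1,\dots,u_\beta,\qquad t_1,\dots,t_{\beta-1}.$$
The edges and their matching weights are:

- $\{o,v_i,u_{i+1}\}$ for $0\le i<\beta$, with $y_E=1/\beta$;
- $\{u_i,v_i,t_i\}$ for $1\le i<\beta$, with $y_E=1-1/\beta$.

Any two edges share at most one vertex, and $y$ is a fractional matching. Put
$$s(o)=1/\beta,\qquad s(v_i)=i/\beta,\qquad s(u_i)=1-i/\beta,\qquad s(t_i)=0 .$$
Every edge has $s$-weight one. Both $s$ and $y$ have total $\beta-1+1/\beta$. For $\alpha$ disjoint copies we have $q=3\alpha\beta$, and (6) and (7) give the exponent $\alpha(4\beta-1)+\alpha/\beta$.

In all cases, Theorem 1.1 bounds the size of a mesh from below, and Lemma 5.2 bounds it from above. □

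## 6 Closed Manifolds

The function $\kappa$ is continuous, being a minimum of continuous functions over a compact group. In codimension one it equals $\sqrt{|\det B|}$, since the permanent in its definition is at least $|\det B|$, with equality in an eigenbasis. By the Frobenius–König theorem, $\kappa(B)=0$ exactly when $r(B)<d$. The next lemma gives its geometric meaning.

**Lemma 6.1.** *(a) If $z$ is orthonormal, $\ell_i>0$, and $\ell_i\ell_j\|B(z_i,z_j)\|\le\eta$ for all $i,j$, then $\kappa(B)\prod_i\ell_i\le\sqrt{d!}\,\eta^{d/2}$.*

*(b) For every $\delta>0$ there are such $z$ and $\ell$, with $\eta=1$ and $1/\prod_i\ell_i\le\kappa(B)+\delta$.*

*Consequently $1/\kappa(B)$ is within a factor $C_d$ of the supremum of the volumes of centered ellipsoids on which $\|B(v,v)\|\le1$.*

*Proof.* For (a), each term of the permanent is at most $\eta^d/\prod_i\ell_i^2$.

For (b), take a minimizing $z$, and put $b_{ij}:=\|B(z_i,z_j)\|+\delta'$ for a small $\delta'>0$. Apply duality for the assignment problem to $\log b_{ij}$. It gives $s_i,t_j>0$ with
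$$b_{ij}\le s_it_j,\qquad\prod_is_it_i=\max_\pi\prod_ib_{i\pi(i)},$$
where $\pi$ ranges over permutations. Put $\ell_i:=(s_it_i)^{-1/2}$. Since $b_{ij}^2=b_{ij}b_{ji}\le s_it_is_jt_j$, we have $\ell_i\ell_jb_{ij}\le1$. The bound on the product follows for small $\delta'$.

The last statement follows from (a) and (b) by polarization. □

*Proof of Theorem 1.4.* Near each point $a$, write $\mathcal M$ as the graph of a map $F$ over its tangent space, with $DF(0)=0$ and $D^2F(0)=\mathrm{II}_a$. Abbreviate $\kappa(\mathrm{II}_a)$ to $\kappa(a)$.

*Part (a).* Fix $\delta>0$, and choose $z,\ell$ at $a$ by Lemma 6.1(b). On a neighborhood of $a$ we have $\ell_i\ell_j\|D^2F(z_i,z_j)\|\le2$ and $\kappa\ge\kappa(a)-\delta$. Partition $\mathcal M$ into finitely many sets $S$ with boundaries of measure zero, each relatively compact in one of these neighborhoods.

For each $S$, tile the corresponding tangent space by boxes with edges $(\sqrt\epsilon/d)\ell_iz_i$, and keep those that meet the projection of $S$. On each box, $F$ is within $\epsilon$ of its tangent map at the center. The number of boxes is at most
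$$(1+o(1))\,d^d\epsilon^{-d/2}\int_S(\kappa+2\delta).$$
Split each box into $d!$ simplices and lift them to the tangent flat. Sum over $S$, and let $\delta\to0$.

*Part (b).* Choose $\delta>0$ such that $\mathcal M_\delta:=\{\kappa\ge\delta\}$ carries at least half of $\nu(\mathcal M)$. Let $\sigma$ be the closed $\epsilon$-neighborhood of one of the simplices, and suppose that it contains a point $a\in\mathcal M_\delta$. Then $\sigma$ lies within $3h$ of $a$, and within $2\epsilon$ of $\mathcal M$.

By compactness, for small $h$ independent of $a$, the part of $\mathcal M$ within $5h$ of $a$ lies in the graph of a 1-Lipschitz map $F$ over the tangent ball $Q$ of radius $5h$. By uniform continuity we may also assume that $\kappa\le2\kappa(a)$ on this part, and that every average $\bar B$ of $D^2F$ over $Q$ has $\kappa(\bar B)\ge\kappa(a)/2$.

Apply Lemma 2.3 with $\eta=4\epsilon$. If $\mathcal M\cap\sigma$ has positive area, we get an ellipsoid with axes $z_i$, semiaxis lengths $\ell_i$, and volume at least $c_d\,\mathrm{area}(\mathcal M\cap\sigma)$. On it, $F$ is within $4\epsilon$ of an affine map. Transfer a fixed smooth, compactly supported probability density from the open unit ball to this ellipsoid, and let $\bar B$ be the resulting average of $D^2F$. Two integrations by parts give $\ell_i\ell_j\|\bar B(z_i,z_j)\|\le C_d\epsilon$. By Lemma 6.1(a),
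$$\int_{\mathcal M\cap\sigma}\kappa\le C_d\,\kappa(\bar B)\prod_i\ell_i\le C_d'\,\epsilon^{d/2}.$$
These neighborhoods $\sigma$ cover $\mathcal M_\delta$, and the bound follows.

*Part (c).* We have $\|\mathrm{II}(v,v)\|\le q_{\rm II}(v)$. The symmetric convex set $\{q_{\rm II}\le1\}$ contains a centered ellipsoid of comparable volume, or arbitrarily large ones if its volume is infinite. So Lemma 6.1 gives $\nu\le C_d\mu_{\rm II}$.

For the examples we need a bound on $q_{\rm II}$ that holds in every normal basis. Since $H_i^2\preceq\|H_i\|_F|H_i|$, the Cauchy–Schwarz inequality gives
$$q_{\rm II}(v)\ge\frac{\sum_i\|H_iv\|^2}{\big(\sum_i\|H_i\|_F^2\big)^{1/2}}=\frac{\|\mathrm{II}(v,\cdot)\|_F^2}{\|\mathrm{II}\|_F}.\tag{8}$$

Choose smooth compactly supported maps $\phi:(0,1)\to\mathbb R$ and $g:(0,1)^{d-1}\to\mathbb R^{d-1}$, each equal to the identity on some nonempty open set. Extend them periodically. For positive integers $\lambda$ and $s$, put
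$$F(t,u):=\frac{\phi(\lambda st)\,g(su)}{\lambda s},\qquad(t,u)\in[0,1]\times[0,1]^{d-1}.$$
This map vanishes near the boundary of the cube, and $\|DF\|$ is bounded independently of $\lambda$ and $s$. Fix a smooth $d$-sphere $\mathcal M_0\subset\mathbb R^{2d-1}$ containing a flat unit cube, and replace the cube by the graph of $F$. For large $s$ the result $\mathcal M$ is an embedded sphere.

The $tt$, $tu$ and $uu$ entries of $D^2F$ are $O(s\lambda)$, $O(s)$ and $O(s/\lambda)$ respectively. Every term of the permanent is therefore $O(s^d\lambda^{2-d})$. By the ellipsoid description in Lemma 6.1 and the bound on $DF$, the values $\kappa(\mathrm{II})$ and $\kappa(D^2F)$ are comparable. Hence
$$\nu(\mathcal M)\le\nu(\mathcal M_0)+Cs^{d/2}\lambda^{1-d/2}.$$

On a fixed fraction of the cube, $F$ is locally $s\,tu$ plus an affine map. The Hessian of $(t,u)\mapsto tu$ annihilates no nonzero vector, so (8) gives $q_{\rm II}(v)\ge cs\|v\|^2$ there. Thus $\mu_{\rm II}(\mathcal M)\ge cs^{d/2}$. The constants do not depend on $\lambda$ or $s$. For $d\ge3$, the ratio $\nu/\mu_{\rm II}$ tends to zero as $\lambda,s\to\infty$. □

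## 7 Concluding Remarks

It is tempting to replace $\kappa$ by an average of $\sqrt{|\det H|}$ over the scalar components $H$ of the second fundamental form. That would be too small. For the cross product $\mathbb R^3\times\mathbb R^3\to\mathbb R^3$, every such component has rank at most four, so all the determinants vanish. But $M_2=2I$, and Lemma 5.3 gives the full exponent $3=d/2$.

The simplices in the upper bound of Theorem 1.1 need not form a complex. Lemma 5.2 gives meshes when the optimal bases can be chosen smoothly, but we do not know whether meshes of the same order always exist across the singular set. We also do not know the least dimension in which an exponent outside $\frac12\mathbb Z$ occurs. The examples here show that it is at most twelve.

## References

[CFGG88] F. R. K. Chung, Z. Füredi, M. R. Garey, and R. L. Graham. On the fractional covering number of hypergraphs. *SIAM J. Discrete Math.*, 1, 1988.

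[Cla06] K. L. Clarkson. Building triangulations using $\epsilon$-nets. In *Proc. 38th STOC*, 2006.

[Cla08] K. L. Clarkson. Tighter bounds for random projections of manifolds. In *Proc. 24th Symp. on Computational Geometry*, 2008. Numbering refers to the version of July 22, 2008.

[CSX07] L. Chen, P. Sun, and J. Xu. Optimal anisotropic meshes for minimizing interpolation errors in $L^p$-norm. *Math. Comp.*, 76, 2007.

[Der22] H. Derksen. The $G$-stable rank for tensors and the cap set problem. *Algebra & Number Theory*, 16, 2022.

[Dir16] S. Dirksen. Dimensionality reduction with subgaussian matrices: a unified theory. *Found. Comput. Math.*, 16, 2016.

[dL11] D. de Laat. *Approximating manifolds by meshes: asymptotic bounds in higher codimension*. Master's thesis, University of Groningen, 2011.

[DM96] L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.*, 84, 1996.

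[EW15] A. Eftekhari and M. B. Wakin. New analysis of manifold embeddings and signal recovery from compressive measurements. *Appl. Comput. Harmon. Anal.*, 39, 2015.

[FR04] M. Fortin and C. Reutenauer. Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank. *Sém. Lothar. Combin.*, 52, 2004.

[Gre19] P. T. Gressman. On the Oberlin affine curvature condition. *Duke Math. J.*, 168, 2019.

[Gru93] P. M. Gruber. Asymptotic estimates for best and stepwise approximation of convex bodies I. *Forum Math.*, 5, 1993.

[Gur04] L. Gurvits. Classical complexity and quantum entanglement. *J. Comput. System Sci.*, 69, 2004.

[HN59] P. Hartman and L. Nirenberg. On spherical image maps whose Jacobians do not change sign. *Amer. J. Math.*, 81, 1959.

[IST21] M. Iwen, B. Schmidt, and A. Tavakoli. Lower bounds on the low-distortion embedding dimension of submanifolds of $\mathbb R^n$. arXiv:2105.13512, 2021.

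[Kem78] G. R. Kempf. Instability in invariant theory. *Ann. of Math.*, 108, 1978.

[Mir10] J.-M. Mirebeau. Optimal meshes for finite elements of arbitrary order. *Constr. Approx.*, 32, 2010.

[RR84] S. Ramanan and A. Ramanathan. Some remarks on the instability flag. *Tôhoku Math. J.*, 36, 1984.

[VW19] G. Vegter and M. Wintraecken. The extrinsic nature of the Hausdorff distance of optimal triangulations of manifolds. In *Proc. 31st Canadian Conf. on Computational Geometry*, 2019.

[YC04] Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis*. Lecture Notes in Mathematics 1834, Springer, 2004.

## A From Boxes to Meshes

We need a quantitative form of the usual procedure for triangulating a union of simplices.

**Lemma A.1.** *Suppose that each of $N$ full-dimensional simplices in $\mathbb R^d$ meets at most $\Delta$ others. Then their union has a triangulation with at most $C(d,\Delta)N$ simplices, each contained in one of the given simplices.*

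*Proof.* We insert the given simplices one at a time, keeping a triangulation $\mathcal T$ of the union so far. Each $d$-simplex of $\mathcal T$ has an *owner*, a given simplex that contains it. Owners are inherited under subdivision.

To insert $K$, let $\mathcal S$ be the subcomplex formed by the $d$-simplices of $\mathcal T$ that meet $K$, together with their faces. Form the arrangement of the facet hyperplanes of these $d$-simplices and of $K$. Barycentrically subdivide the faces of the arrangement that lie in $K\cup|\mathcal S|$. This triangulates $K\cup|\mathcal S|$ and subdivides $\mathcal S$. The new $d$-simplices outside $|\mathcal S|$ are owned by $K$.

The simplices of $\mathcal T$ outside $\mathcal S$ do not meet $K$. Process them in order of increasing dimension. Replace each one that has a vertex in $\mathcal S$ by the cone from its barycenter over its already subdivided boundary, and leave the others alone. The result is a triangulation of the enlarged union.

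An insertion involves only owners within distance two of $K$ in the intersection graph. If each of them owned at most $b$ simplices before the insertion, each owns at most $f(b)$ afterward. Here $f$ is an increasing function, with $f(b)\ge b$, that depends only on $d$ and $\Delta$.

Color the given simplices with a number of colors depending only on $\Delta$, so that simplices of the same color are at distance at least five. Insert them color by color. Each owner is involved in at most one insertion per color, so $f$ is iterated a bounded number of times. □

**Lemma 5.2, restated.** *Suppose that a patch has a $C^1$ field of optimal pairs $(z(x),w)$, with $w$ fixed, on a neighborhood of $P$. Then it has meshes of error $\epsilon$ with $O(\epsilon^{-|w|})$ simplices.*

*Proof.* We use the standard packing argument for a slowly varying norm. Put $X(x):=z(x)D_\epsilon$ and $\|v\|_x:=\|X(x)^{-1}v\|$. The columns of $X$ satisfy
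$$\partial_{X_i}X_j=\sum_l\epsilon^{w_i+w_j-w_l}\,\Gamma_{ij}^lX_l .$$
By Lemma 4.1, these coefficients are bounded on a compact neighborhood of $P$, uniformly in $\epsilon$.

Let $x\in P$ and $\|y-x\|_x\le\rho$, for a small constant $\rho<1$. The segment from $x$ to $y$ stays in that neighborhood. The matrix $R(t):=X(x)^{-1}X(x+t(y-x))$ satisfies
$$R(0)=I,\qquad\|R'\|\le C\rho\,\|R\|\,\|R^{-1}\| .$$
For small enough $\rho$ it follows that $\|R(1)-I\|\le1/2$. So the norms at $x$ and $y$ agree within a factor of 2. In particular, if the $\rho$-balls around two points of $P$ intersect, each ball being taken in the norm of its center, then the two norms agree within a factor of 4.

Put $\rho':=\rho/(5\sqrt d)$, and choose a maximal family of disjoint $\rho'$-balls with centers $x_i\in P$. Each has volume at least $c\epsilon^{|w|}$, and all lie in a fixed bounded set. So there are $O(\epsilon^{-|w|})$ of them. By maximality, every $y\in P$ has $\|y-x_i\|_{x_i}\le5\rho'$ for some $i$. Hence the boxes
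$$x_i+X(x_i)[-5\rho',5\rho']^d$$
cover $P$. Each box lies in the $\rho$-ball around its center, so intersecting boxes have comparable norms. By the disjointness of the $\rho'$-balls and a volume comparison, each box meets at most $C_d$ others.

Intersect the boxes with $P$ and discard the intersections with empty interior. The rest still cover $P$. Split each into $O(1)$ simplices and apply Lemma A.1. This triangulates $P$ with $O(\epsilon^{-|w|})$ simplices, each lying in a box. On each simplex, $F$ is within $C\epsilon$ of an affine map by Lemma 2.2(c), and so is within $2C\epsilon$ of its linear interpolant. Replacing $\epsilon$ by $\epsilon/(2C)$ gives the mesh. □
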